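# Modular Almost-Sure Termination of Counter Loops with Arbitrary Inner Guards Is $\Pi^0_5$-Complete

Claude

*Autonomous unpublished manuscript*

## Abstract

A modular rule derives almost-sure termination of a loop from almost-sure termination of its body and a side condition. Huang, Fu, Chatterjee and Goharshady refuted the probabilistic variant rule of Ferrer Fioriti and Hermanns, repaired it with descent supermartingales, and asked for other sound rules. We determine how far a rule can go if it treats the guards inside the body as black boxes.

We consider loops with guard $\mathbf y\ge\mathbf 0$ whose bodies consist of constant increments, fair coins and unspecified branches. The best possible side condition says that the loop terminates almost surely for every filling of the branches that makes the body terminate almost surely. First, we prove that this condition is $\Pi^0_5$-complete when fillings may use arbitrary arithmetic operations. Second, we prove that it is $\Pi^0_3$-complete for computable fillings. Both lower bounds hold with twelve variables, one of which satisfies the side condition of the refuted rule. Almost-sure termination itself is only $\Pi^0_2$-complete. It follows that no sound rule with black-box inner guards, computable certificates and $\Pi^0_2$ proof obligations is complete.

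## 1 Introduction

***Probabilistic programs and termination.*** A probabilistic program terminates *almost surely* (a.s.) if it halts with probability 1, however its non-determinism is resolved. For programs with computable arithmetic, coins and bounded non-determinism, this property is $\Pi^0_2$-complete [3, 4], and it has sound and relatively complete proof rules [5]. These rules use the exact behavior of the whole program.

***Modular approaches.*** The classical variant rule needs much less. It asks that the body terminate, and that some expression be non-negative under the guard, never increase, and decrease once per iteration. Ferrer Fioriti and Hermanns [2] proposed a version in which these changes are measured in expectation, the *FHV-rule*. Huang et al. [1] showed that it is unsound: an inner random walk can win back the loss of every iteration. They restored soundness with *descent supermartingales* (DSMs), which decrease in expectation at every step. They call this strengthening minimal, and they leave the search for other modular rules as future work.

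***Black-box inner guards.*** Much of the appeal of these rules is that a certificate need not depend on how the inner loops are controlled. For example, the DSM-map for Program 1 of [1] is valid whatever the inner guard is, and Huang et al. reuse it after changing the code that drives the inner loop.

We ask how strong a rule with this feature can be. We erase the inner guards and call the result a *skeleton*. A skeleton is *safe* if every completion with an a.s. terminating body is an a.s. terminating loop. Safety is therefore the weakest sound side condition that depends on the skeleton alone.

We study a very small class, with constant increments and the single test $\mathbf y\ge\mathbf 0$ at the head of the outer loop. These systems have no zero tests, larger values only help a run to continue, and the initial valuation is unknown. For related finite-state models, these features lead to decidability [11, 12].

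***Our contributions.*** Our results for this class are as follows.

1. First, we characterize safety by finite-horizon probabilities. This places it in $\Pi^0_5$, although its definition ranges over uncountably many completions (Section 5).
2. Second, we prove a matching lower bound. When completions may use arbitrary arithmetic operations, as in the theoretical setting of [1], safety is $\Pi^0_5$-complete. This holds already for twelve-variable skeletons that satisfy the FHV side condition (Theorem 7.3).
3. Third, for completions with computable arithmetic, the problem is $\Pi^0_3$-complete on the same skeletons. The non-terminating completions in this reduction are affine programs.
4. Finally, every sound $\Sigma^0_3$ side condition on skeletons misses infinitely many safe ones, so no decidable black-box repair of the FHV-rule is weakest. Moreover, on some skeleton the FHV-rule has a counterexample but no computable one (Corollaries 7.4 and 7.5).

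The lower bounds concern side conditions that do not read the inner guards. A condition that reads them can simply assert a.s. termination of the loop, which is $\Pi^0_2$. Our theorems thus measure the cost of this form of modularity.

## 2 Preliminaries

We write $\mathbb N$ for the non-negative integers and compare vectors coordinatewise. The sampling variable $r$ takes the values $\pm1$ with probability $1/2$ each.

### 2.1 Stochastic Processes and Martingales

We use three standard facts [17].

- **(P1)** *Lévy's zero-one law.* If $E$ lies in the $\sigma$-algebra generated by a filtration $(\mathcal F_n)$, then $\mathbb P(E\mid\mathcal F_n)\to\mathbf 1_E$ a.s.
- **(P2)** *Gambler's ruin.* A martingale with steps in $\{-1,0,1\}$ that starts at $z_0\in[-n,H]$ exceeds $H$ before it falls below $-n$ with probability at most $(z_0+n+1)/(H+n+1)$.
- **(P3)** *Recurrence.* For $h\in\mathbb N$ and rational $\delta>0$, one can compute a number $\tau(h,\delta)$ with the following property. A symmetric $\pm1$ walk started at any integer $\ge-1$ reaches $[h,\infty)$ within $\tau(h,\delta)$ steps with probability at least $1-\delta$.

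### 2.2 The Arithmetical Hierarchy

A set is $\Sigma^0_n$ if it is defined by $n$ alternating quantifier blocks, the first existential, over a decidable predicate. The complements of these sets form $\Pi^0_n$. The hierarchy is strict, and completeness refers to computable many-one reductions [16].

Let $\mathrm{tow}(0)=1$ and $\mathrm{tow}(n+1)=2^{\mathrm{tow}(n)}$. *Elementary time* means time bounded by a fixed number of iterated exponentials. Every $\Pi^0_2$ predicate of $m$ can be written as "$R(m,s)$ holds for infinitely many $s$", with $R$ decidable in elementary time.

### 2.3 Programs

We use the control flow graphs and scheduler semantics of [1]. Variables are integers, and an update may change several of them. A program is *a.s. terminating* if it terminates with probability 1 for every initial valuation and every scheduler. It is *effective* if its operations are $+,-,\times$ and its random choices are fair coins or samples of $r$. Effective programs compute all computable functions, and affine assignments and tests suffice for this [15].

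**Lemma 2.1** (see [3, 4]). *A.s. termination of effective programs is a $\Pi^0_2$ property.*

*Proof.* Fix an initial valuation and let $T$ be the termination time. The schedulers form a compact space, on which $\mathbb P^\sigma(T>n)$ is continuous in $\sigma$ and non-increasing in $n$. By Dini's theorem, it tends to $0$ for all $\sigma$ iff $\max_\sigma\mathbb P^\sigma(T>n)\to0$. This maximum is a computable rational number that is non-increasing in $n$. ∎

## 3 Problem Statement

**Definition 3.1 (Skeletons).** A *skeleton* with variables $\mathbf y=(y_1,\dots,y_k)$ is the control flow graph of a loop
$$\textbf{while }\mathbf y\ge\mathbf 0\textbf{ do }P\textbf{ od}$$
with head $\ell_{\rm in}$. Each label of the body $P$ is one of the following:

- an update $\mathbf y:=\mathbf y+\mathbf v$ or $\mathbf y:=\mathbf y+r\cdot\mathbf v$, for a constant $\mathbf v\in\mathbb Z^k$;
- a branch on a fair coin;
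- a *hole* "**if** ?", which is a two-way branch with no condition attached.

We require that $\ell_{\rm in}$ be reachable from every label of the body.

**Definition 3.2 (Completions).** A *completion* of a skeleton adds auxiliary variables and replaces every hole by a test. It may also insert subprograms on the transitions of the body. Tests and inserted subprograms may read all variables and use arbitrary arithmetic operations, but only auxiliary variables may be assigned in them. A completion is *admissible* if its body is a.s. terminating.

A completion can be written as a structured while program by keeping the current label in an auxiliary variable.

**Definition 3.3 (Safety).** A skeleton is *safe* if all its admissible completions are a.s. terminating. It is *effectively safe* if all its admissible effective completions are.

**Example 3.4.** Consider the skeleton
$$\textbf{while }x\ge0\textbf{ do }x:=x-1;\ \textbf{while }?\textbf{ do }x:=x+r\textbf{ od od}.$$
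Filling the hole with $x<0$ gives an admissible completion that never terminates from $x=0$. The counterexample of [1] refines this mechanism by cutting off successive walks after geometrically growing numbers of steps.

***Strategies.*** A skeleton is also a Markov decision process, in which a *strategy* resolves the holes. Strategies may be randomized and may depend on the history. We write $\mathsf{Inf}$ for the event that the loop guard is passed infinitely often.

Skeletons are *monotone*. Suppose that we start from a larger valuation and replay the same choices and random outcomes. Then every guard that was passed is still passed, and the valuation stays larger.

## 4 Previous Approaches for Modular Verification

***The FHV-rule.*** In the formulation of [1], the side condition asks for an expression with three properties. It is bounded below under the loop guard, and its expected absolute change at each statement is bounded. It does not increase in expectation at any statement. It decreases in expectation by a fixed amount at a statement executed in every iteration.

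We call a skeleton a *variant skeleton* if its body begins with $y_1:=y_1-1$ and every other update of $y_1$ is $y_1:=y_1+r$. The expression $y_1$ then satisfies the FHV side condition in every completion. Without the updates $y_1:=y_1+r$, such a skeleton is safe by the classical rule. With them it need not be, by Example 3.4.

***The DSM rule.*** A DSM-map has bounded differences, decreases in expectation by a fixed amount at every step, and is bounded below under the loop guard. Suppose that a skeleton has a DSM-map when its holes are read as non-deterministic branches. The concentration argument of [1] then gives $\mathbb P(\mathsf{Inf})=0$ under every strategy, so the skeleton is safe by Proposition 5.1 below. Linear DSM-maps can be found in polynomial time [1].

The ideal repair of the FHV-rule would accept exactly the safe variant skeletons. We now determine the complexity of this set.

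## 5 The Upper Bounds

For $I\subseteq\{1,\dots,k\}$, $\mathbf v\in\mathbb N^k$ and $m\in\mathbb N$, let $\mathbf v_I[m]$ be $\mathbf v$ with its coordinates in $I$ replaced by $m$.

Let $\mathrm{val}_h(\mathbf y,\mathbf y')$ be the maximal probability that a run from $(\ell_{\rm in},\mathbf y)$ ends some iteration within $h$ steps with a valuation $\ge\mathbf y'$. Backward induction computes this rational number, together with a deterministic $h$-step strategy that attains it.

**Proposition 5.1.** *For every skeleton, the following are equivalent.*

1. *The skeleton is not safe.*
2. *$\mathbb P(\mathsf{Inf})>0$ for some initial valuation and some strategy.*
3. $\exists I,\mathbf v\ \ \forall l\ \ \exists m\ \ \forall n\ \ \exists h:\quad \mathrm{val}_h(\mathbf v_I[m],\mathbf v_I[n])>1-2^{-l}.$

*Proof.* (1)⇒(2). Fix an admissible completion, a valuation and a scheduler that give non-termination with positive probability. Almost surely every iteration ends, so the guard is passed infinitely often with positive probability.

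Erase the auxiliary variables and the inserted code from the run. The coins and samples of the skeleton are fair given the whole past. Hence the erased run has the law induced by a strategy, namely the one that takes each branch of a hole with its conditional probability given the erased history.

(2)⇒(3). Let $E_{I,\mathbf v}$ be the following event: for every $n$, there are infinitely many visits to $\ell_{\rm in}$ with $y_i=v_i$ for $i\notin I$ and $y_i\ge n$ for $i\in I$. Every sequence in $\mathbb N^k$ has a subsequence in which each coordinate is constant or tends to infinity. So these countably many events cover $\mathsf{Inf}$, and one of them, $E=E_{I,\mathbf v}$, has positive probability.

Fix $l$. By (P1), there is a history with the following two properties. It ends at $\ell_{\rm in}$ in a valuation $\mathbf y$ that agrees with $\mathbf v$ outside $I$, and $E$ has conditional probability above $1-2^{-l}$ given this history. Choose $m$ with $\mathbf v_I[m]\ge\mathbf y$.

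For every $n$, the event $E$ implies that a later iteration ends with a valuation $\ge\mathbf v_I[n]$. For some $h$, this happens within $h$ further steps with conditional probability above $1-2^{-l}$. Monotonicity transfers the bound from $\mathbf y$ to $\mathbf v_I[m]$.

(3)⇒(1). For each $l\ge2$, choose a witness $m_l$. Then choose a deterministic strategy, with horizon $h_l$, that leads from $\mathbf v_I[m_l]$ to a valuation $\ge\mathbf v_I[m_{l+1}]$ with probability above $1-2^{-l}$. Start at $\mathbf v_I[m_2]$ and play these strategies in turn, ignoring any surplus. By monotonicity, all of them succeed with probability at least $1/2$, and then the loop does not terminate.

A completion can store $l$ and the history of the current strategy in auxiliary variables, and obtain its choices from an arbitrary operation. Once an iteration has lasted more than $h_l$ steps, let it follow shortest paths to $\ell_{\rm in}$ at all holes. Let it do the same if a strategy has failed or the stored data are invalid. The body then terminates a.s. from every valuation. ∎

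**Theorem 5.2.** *Safety is in $\Pi^0_5$, and effective safety is in $\Pi^0_3$.*

*Proof.* Condition (3) is $\Sigma^0_5$. Effective safety says that, for every effective completion, one $\Pi^0_2$ statement implies another (Lemma 2.1). ∎

## 6 Skeletons That Simulate Counter Machines

We show that none of the five quantifiers in Proposition 5.1 can be removed. This section turns a counter machine into a skeleton. Section 7 supplies the machines.

### 6.1 Machines and Offers

A *machine* $M$ is a non-deterministic machine with two counters $a,b$, an initial state $q_0$, and a final state $f\ne q_0$ with no outgoing transition. Each transition carries:

- increments $\alpha,\beta\in\{-1,0,1\}$ for the counters;
- a set $K\subseteq\{a,b\}$;
- a *price* $\pi\in\{0,1\}$ and a *stake* $\kappa\in\{0,1\}$.

The transition is allowed if both new counter values are non-negative and those named in $K$ are zero. We assume that every state other than $f$ has an outgoing transition, adding one that is never allowed if necessary.

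An *offer* is a run from $(q_0,0,0)$ to $f$. Its *price* and *stake* are the sums over its transitions. Its *length* is the number of transitions, and its *output* is the final value of $a$.

**Definition 6.1 (Rich and poor machines).**

- $M$ is *rich* if there is an $e$ with the following property. For every $g$ there is a $j$ such that $M$ has arbitrarily long offers of price $\le e$, output $\ge g$ and stake $\le j$. It is *effectively rich* if $j$ can be computed from $g$.
- $M$ is *poor* if for every $e$ there are a $g$ and infinitely many $n_0$ with the following property. Every offer of price $\le e$ and output $\ge g$ has length $\le n_0$ or stake $\ge n_0^2$.

We extend $M$ by a *countdown*. This is a new state $f'$ with transitions $f\to f'$ and $f'\to f'$. Both have $(\alpha,\beta)=(-1,0)$, $K=\emptyset$ and $\pi=\kappa=0$.

### 6.2 The Construction

We describe the skeleton $S_M$ in convenient coordinates. It has the variables $x,z,w,w'$ and the eight variables in
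$$U=\{p,p',a,b,c,d,d',u\}.$$
Its guard consists of twelve inequalities:
$$x\ge0,\qquad w\ge0,\qquad w'\ge0,\qquad z+v\ge0\ \ (v\in U),\qquad z-\sum_{v\in U}v\ge0 .$$

The twelve left-hand sides are linearly independent integer forms. We take them as the actual variables $y_1=x,y_2,\dots,y_{12}$, so that the guard is $\mathbf y\ge\mathbf 0$. An integer $\mathbf y$ may give fractional values to $z$ and the variables in $U$. Our safety proof allows this.

The last nine forms sum to $9z$, and each $v\in U$ lies between $-z$ and $z+7z$. Hence the guard implies
$$z\ge0\quad\text{and}\quad |v|\le 8z\ \text{ for all }v\in U.\tag{$*$}$$

The body is shown in Figure 1. There, `rep(…)` abbreviates "**while** ? **do** … **od**", and a transition is chosen by a cascade of holes. Clearly $S_M$ is a variant skeleton and is computable from $M$.

```
1:  x := x − 1
2:  if ? then goto REFILL
3:  rep(w += 1, w′ −= 1);  rep(u −= 1);  rep(p += 1, d += 1)
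4:  check(∅);  goto BLOCK(q₀)

REFILL:   while prob(1/2) do u += 1 od
          rep(x += r);  goto ℓ_in

BLOCK(q): choose a transition q → q′, with data α, β, K, π, κ
          w −= π, w′ += π, u += κ, c += 1
          rep(p −= 1, p′ += 1, a += α, b += β);  rep(d −= 2, d′ += 1)
          check({p, d} ∪ K)
          rep(p′ −= 1, p += 1);  rep(d′ −= 1, d += 1)
          check({p′, d′})
          (only when q′ = f)  if prob(1/2) then goto GAMBLE
          goto BLOCK(q′)

GAMBLE:   rep(c −= 100, d −= 100, z += r);  leave(∅)

check(F): if prob(1/2) then leave(F)
leave(F): rep(v −= 1) for each v ∈ U ∖ (F ∪ {u});  goto ℓ_in
```

*Figure 1. The body of $S_M$. Both `check` and `leave` are macros.*

***Intuition.*** Every iteration costs one unit of $x$, and only REFILL can restore it. REFILL also pushes $u$ up by a random amount, which may violate $(*)$. An infinite run therefore needs $z$ to be unbounded.

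The variable $z$ moves only in GAMBLE, by a fair walk. As in the counterexample of [1], such a walk is profitable only if it has time to go far below zero and come back. Its rounds are paid for with both $c$ and $d$.

The blocks simulate $M$ with the counters multiplied by a scale $t=p+p'$. A check may end the iteration without touching the variables in $F$, so it tests them for zero up to an error of $8z$. The variable $c$ counts the blocks, and $d$ starts at about $t$ and is halved in each block. Both are large only after a long simulation at a scale that dwarfs the errors, that is, after a long genuine offer.

The price of this offer is limited by the constant $w+w'$, and its stake is limited in terms of $z$. Its output $g$ determines the relative risk, about $4^{-g}$, of reaching the end of the countdown.

### 6.3 Rich Machines

**Proposition 6.2.** *If $M$ is rich, then $S_M$ is not safe. If $M$ is effectively rich, then $S_M$ has an admissible affine, effective completion that is not a.s. terminating.*

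*Proof.* Take $e$ as in Definition 6.1. Put $j_0=0$ and $\delta_l=2^{-l-4}$. For $l\ge1$, choose $j_l\ge j_{l-1}+l+4$ such that there are arbitrarily long offers of price $\le e$, output $\ge l+4$ and stake $\le j_l$.

Among these, choose an offer $\rho_l$ of length $n_l\ge100\,\tau(j_{l+1},\delta_l)$, and let $g_l$ be its output. Put
$$t_l=n_l\,2^{n_l+g_l},\qquad \gamma_l=4^{-n_l-1},\qquad L_l=\frac1{\gamma_l\delta_l}.$$

Call a valuation *tidy* if $x,w,w'\ge0$, $w+w'=e$, $0\le u\le z$, and all other variables of $U$ are zero. Tidy valuations satisfy the guard. We start with $z=j_1$, $w=e$ and all other variables zero.

The run proceeds in phases. Phase $l$ starts from a tidy valuation with $z\ge j_l$ and $u\le j_{l-1}$, and has three parts.

*Refill.* The first iteration takes REFILL. It walks until $x\ge L_l$, for at most $\tau(L_l,\delta_l)$ steps. The walk fails with probability at most $\delta_l$. The variable $u$ rises by more than $l+4$ with probability at most $\delta_l$. If neither happens, the iteration ends tidy with $x\ge L_l$.

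*Simulation.* The following iterations simulate $\rho_l$ until one of them enters GAMBLE. Line 3 restores $w'=u=0$ and sets $p=d=t_l$. The blocks follow $\rho_l$ and then the countdown. Every loop in a block runs until the variable listed first is zero, and `leave` lowers its variables to zero.

During the first $n_l+g_l$ blocks all halvings are exact, and $a,b$ equal $t_l$ times the counters of $M$ at every check. So at each `check(F)` the variables in $F$ are zero and the others are non-negative. Also $w\ge0$ and $u\le j_l\le z$. An iteration that leaves at such a check therefore ends tidy, provided that it is among the first $L_l$.

An iteration enters GAMBLE if it passes $2n_l+1$ checks and one more coin. This has probability $\gamma_l$. It *overruns*, meaning that it starts block $n_l+g_l+1$, with probability $\gamma_l4^{-g_l}$. So an overrun precedes GAMBLE with probability at most $4^{-g_l}\le\delta_l$. The probability that neither occurs within $L_l$ iterations is at most $(1-\gamma_l)^{L_l}\le\delta_l$.

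*Gamble.* On entry we have $d\ge c=n_l$. We walk until $z\ge j_{l+1}$ or $c<100$. By the choice of $n_l$, this fails with probability at most $\delta_l$. Otherwise `leave` produces a valuation from which phase $l+1$ can start.

The total probability of a failure is at most $5\sum_{l\ge1}\delta_l=5/16$. Hence the loop runs forever with positive probability.

It remains to implement this as an admissible completion. Auxiliary variables hold $l$, read as $\max(l,1)$, and a flag that selects REFILL. Each iteration first obtains the data of phase $l$ and resets its position in $\rho_l$. Every `rep` loop is guarded by a step counter or by a threshold on a quantity that it moves monotonically, such as $p\ge1$ or $p<t_l$. So every `rep` loop ends from every valuation. Every block contains a fair coin that ends the iteration, so the body is a.s. terminating.

In general, an arbitrary operation supplies the data of phase $l$. If $M$ is effectively rich, then $j_l$ is computable and $\rho_l$ can be found by search. An affine subprogram then computes the data. ∎

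### 6.4 Poor Machines

Fix an initial valuation and a strategy. The sum $N=w+w'$ never changes, and we may assume $N\ge0$.

Consider an iteration that starts with $z=\hat z$, and put $B=8\hat z$. An execution of `check(F)` in this iteration is *fatal* if one of the following holds when it is reached:

- $w<0$ or $w'<0$;
- $v<-B$ for some $v\in U$;
- $v>B$ for some $v\in F\cup\{u\}$.

At every check we still have $z=\hat z$, and `leave(F)` only lowers variables outside $F\cup\{u\}$. By $(*)$, a run that leaves at a fatal check never passes the guard again.

**Lemma 6.3.** *Suppose that an iteration has passed line 4 and both checks of each of its first $n$ blocks, and that none of these checks was fatal. Let $t$ be the value of $p+p'$ after line 3. Then at this moment:*

1. *$c\le B+n$ and $d\le t/2^n+7B$;*
2. *the $n$ chosen transitions have total price at most $N$ and total stake at most $2B$;*
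3. *if $t>(2n+2)B$, they form a run of $M$ extended by the countdown.*

*Proof.* By $(*)$, all variables of $U$ lie in $[-B,B]$ at the start of the iteration. The variables $p'$ and $d'$ lie in this interval at the start of every block.

(1) The bound on $c$ is immediate. Line 3 raises $p$ and $d$ equally, so afterwards $d\le p+2B\le t+3B$.

Suppose that a block starts with $d=\hat d$. At its first check $|d|\le B$, so $d'\le B+(\hat d+B)/2$. The remaining loops preserve $d+d'$, and $d'\ge-B$ at the second check. So the block ends with $d\le\hat d/2+7B/2$. Equivalently, $d-7B\le(\hat d-7B)/2$, and the claim follows by induction.

(2) At line 4 we have $w\le N$ and $u\ge-B$. At the last check we have $w\ge0$ and $u\le B$.

(3) The blocks preserve $p+p'=t$. In each block, the first loop takes $p'$ from within $B$ of $0$ to within $B$ of $t$. Its number of rounds is therefore within $2B$ of $t$.

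Let $a_i$ be the sum of the first $i$ increments $\alpha$. At the first check of block $i\le n$,
$$|a-t\,a_i|\le(2i+1)B .$$
Since $a\ge-B$, we get $t\,a_i>-t$, so the integer $a_i$ is non-negative. If the transition tests $a$ for zero, then $|a|\le B$, so $|t\,a_i|<t$ and $a_i=0$. The same argument applies to $b$. ∎

**Proposition 6.4.** *If $M$ is poor, then $S_M$ is safe.*

*Proof.* By Proposition 5.1, it suffices to show $\mathbb P(\mathsf{Inf})=0$. Apply the definition of a poor machine with $e=N$. This gives a number $g\ge1$ and infinitely many $n_0\ge g$, which we call *gaps*.

We use the following observation twice. Consider stopping times, at most one per iteration. Suppose that at each of them the guard is never passed again with conditional probability at least $\lambda>0$. Then more than $i$ of them occur with probability at most $(1-\lambda)^i$. So a.s. only finitely many occur.

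*Step 1: there are finitely many alarms.* An *arrival* is the moment before the coin that decides whether to enter GAMBLE. Call an arrival after $n$ blocks *large* if no check of the iteration has been fatal and
$$t>(2n+2g+2)B .$$
By Lemma 6.3, the transitions of a large arrival form an offer of price $\le N$ and stake $\le2B$. An *alarm* is a fatal check, or a large arrival whose offer has output less than $g$.

At a fatal check, the guard is never passed again with probability at least $1/2$.

Now consider an alarm of the second kind. Its offer cannot be extended by $g$ countdown transitions. By Lemma 6.3(3), applied to $n+g$ blocks, the iteration cannot pass $2g$ further checks that are all non-fatal. Prescribe that the next coin declines GAMBLE, that non-fatal checks continue, and that the first fatal check leaves. This fixes the outcomes of at most $2g+1$ fair coins, each as a function of the past. If the coins comply, the run either leaves at a fatal check or stays in a `rep` loop forever.

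The observation therefore applies to the first alarm of each iteration, with $\lambda=2^{-2g-1}$. Almost surely, only finitely many iterations contain an alarm.

*Step 2: gambles without an alarm are short.* Let $n_0$ be a gap and put $H=n_0^2/17$. Consider an iteration that starts with $\hat z\le H$, contains no alarm, and ends with the guard true. We claim that $z\ge-n_0$ throughout this iteration.

We may assume that it enters GAMBLE, say after $n$ blocks. There are two cases.

- If $n\le n_0$, then $c\le B+n_0$ on entry.
- If $n>n_0$, the arrival is not large. Otherwise it would give an offer of price $\le N$, output $\ge g$, length $>n_0$ and stake $\le16\hat z<n_0^2$, contradicting the choice of $n_0$. Since $n\ge g+1$, we get $t\le4nB$. Hence $d\le4nB/2^n+7B\le9B$ on entry.

In both cases $z+\min(c,d)\le73\hat z+n_0$ on entry. Each round of GAMBLE lowers $z+c$ and $z+d$ by at least $99$. The macro `leave` does not raise them, and the guard requires both to be non-negative. So there are at most $(73\hat z+n_0)/99\le\hat z+n_0$ rounds, which proves the claim.

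*Step 3: $z$ is bounded above.* Fix $J$ and condition on a history up to the $J$-th time the guard is passed. Let $z_0$ be the value of $z$ at that time. Let $E$ be the event that $\mathsf{Inf}$ holds, no further alarm occurs, and $z$ is unbounded above.

Take a gap $n_0$ with $H=n_0^2/17\ge z_0$. On $E$, Step 2 applies to every iteration that begins before $z$ first exceeds $H$. So $z$ exceeds $H$ before it falls below $-n_0$. Under every strategy, $z$ is a martingale with steps in $\{-1,0,1\}$. By (P2), the conditional probability of $E$ is at most
$$\frac{z_0+n_0+1}{n_0^2/17+n_0+1}.$$
Gaps are arbitrarily large, so this probability is zero. Together with Step 1, this shows that $z$ is a.s. bounded above on $\mathsf{Inf}$.

*Step 4: $x$ runs out.* Fix an integer $H$. When REFILL is entered with $z\le H$, we have $u\ge-8H$ by $(*)$. With probability at least $2^{-16H-1}$, its first loop raises $u$ above $8H$, and then the guard is never passed again. By the observation, there are a.s. only finitely many such entries.

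This holds for every $H$. By Step 3, a.s. on $\mathsf{Inf}$ the run enters REFILL only finitely often. After the last entry, $x$ falls by one in every iteration, which contradicts $x\ge0$. Hence $\mathbb P(\mathsf{Inf})=0$. ∎

## 7 The Lower Bounds

Richness is a $\Sigma^0_5$ property, but a machine that is not rich need not be poor. We have to arrange that infinitely many families of offers leave common gaps. For this we use the standard tree of guesses for $\Pi^0_2$ statements from priority arguments [16].

**Lemma 7.1.** *Let $R(m,s)$ be decidable in elementary time. Call $m$ true if $R(m,s)$ holds for infinitely many $s$, and false otherwise. There are a set $D$ of pairs $(m,s)$ with $m\le s$ and a function $\mu(m,s)\le s$, both computable in elementary time, such that:*

1. *if $m$ is true, then $\mu(m,s)$ is bounded on an infinite set of $s$ with $(m,s)\in D$;*
2. *for arbitrarily large $s^*$, every $(m,s)\in D$ with $m$ false satisfies $s<s^*$ or $\mu(m,s)\ge s^*$.*

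*Proof.* At stage $s$ we define a binary word $\theta_s$ with positions $0,\dots,s$. We write $\theta|m$ for the first $m$ letters of $\theta$. Stage $s$ *visits* a word $\omega$ if $|\omega|\le s$ and $\omega$ is a prefix of $\theta_s$. It is *left of* $\omega$ if the two words differ at some common position and $\theta_s$ has $0$ at the first such position.

For $m=0,\dots,s$ in turn, put $\theta_s(m)=0$ if an earlier stage visited $\theta_s|m$ and $R(m,s')$ holds for some $s'\le s$ after the latest such stage. Otherwise put $\theta_s(m)=1$. Let
$$D=\{(m,s): m\le s,\ \theta_s(m)=0\}.$$
Let $\mu(m,s)$ be the least $s'\le s$ such that $s'$ visits $\theta_s|m$ and no stage in $[s',s]$ is left of $\theta_s|m$.

Define the infinite word $\chi$ by $\chi(m)=0$ iff $m$ is true. By induction on $m$, infinitely many stages visit $\chi|m$ and only finitely many are left of it. Indeed, if $m$ is true, then infinitely many visits to $\chi|m$ have $\theta_s(m)=0$. If $m$ is false, then only finitely many do.

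Let $s_m\ge m$ be the first visit to $\chi|m$ after which no stage is left of $\chi|m$. Every visit $s\ge s_m$ to $\chi|m$ has $\mu(m,s)\le s_m$. This proves (1).

For (2), take $s^*=s_k$ for any $k$. Suppose that $(m,s)\in D$ and $\mu(m,s)<s_k\le s$. Put $\omega=\theta_s|m$. Stage $s_k$ is not left of $\omega$, and stage $s$ is not left of $\chi|k$. So one of these two words is a prefix of the other.

If $\chi|k$ were a prefix of $\omega$, then stage $\mu(m,s)$ would visit $\chi|k$, and no later stage would be left of $\chi|k$. This contradicts the minimality of $s_k$. Hence $m<k$ and $\omega=\chi|m$. Since $\theta_s(m)=0$ and $s$ is not left of $\chi|k$, we have $\chi(m)=0$. So $m$ is true. ∎

**Lemma 7.2.**

1. *For every $\Sigma^0_5$ set $A$, there is a computable map $i\mapsto M_i$ such that $M_i$ is rich if $i\in A$ and poor otherwise.*
2. *For every $\Sigma^0_3$ set $A$, the same holds with "effectively rich" in place of "rich".*

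*Proof.* We describe non-deterministic register programs and translate them into two-counter machines by Minsky's prime-power encoding [15]. The translation has elementary overhead and preserves prices and stakes. A program that ends with $g$ in its first register and zero in all others has output $2^g$.

(1) Write $i\in A$ as $\exists e\,\forall g\,\exists j\ Q(e,g,j)$, where $Q$ is $\Pi^0_2$ uniformly in $i$. By letting $j$ code witnesses for all $g'\le g$, we may assume that $\exists j\,Q(e,g+1,j)$ implies $\exists j\,Q(e,g,j)$.

Code triples by $m=\langle e,g,j\rangle\ge\max(e,g,j)$. Choose $R$ so that $m$ is true iff $Q(e,g,j)$ holds, and apply Lemma 7.1. The program does the following:

- it guesses $e,g,j,s$ by increments, paying price $e$;
- it blocks unless $(m,s)\in D$;
- it stakes exactly $\mathrm{tow}(\mu(m,s)^2)$;
- it ends with output $2^g$.

Such an offer has length at least $s$. Its length is elementary in $\mathrm{tow}(s^2)$, so it is at most $\mathrm{tow}(s^2+C)$ for a constant $C$ that depends only on the machine.

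If $i\in A$, then $M_i$ is rich by Lemma 7.1(1).

Suppose that $i\notin A$, and fix a price bound $e$. There is a $g_0$ such that $Q(e',g,j)$ fails for all $e'\le e$, all $g\ge g_0$ and all $j$. So every offer of price $\le e$ and output $\ge2^{g_0}$ comes from a false $m$. Take $s^*$ as in Lemma 7.1(2) and put
$$n_0=\mathrm{tow}\big((s^*-1)^2+C\big).$$
Each of these offers has length at most $n_0$ or stake at least $\mathrm{tow}((s^*)^2)$. For large $s^*$, the latter is at least $2^{n_0}\ge n_0^2$. So $M_i$ is poor.

(2) Write $i\in A$ as "for some $e$, $R(e,s)$ holds for infinitely many $s$", with $R$ decidable uniformly in $i$. The program guesses $e$ at price $e$, guesses $s$, verifies $R(e,s)$, and ends with output $2^s$ and stake $0$.

If $i\in A$, then $M_i$ is effectively rich, with $j=0$. Otherwise, for each $e$ the offers of price $\le e$ have bounded output, so $M_i$ is poor. ∎

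Combining these machines with Section 6 gives the main theorem.

**Theorem 7.3.** *Safety of skeletons is $\Pi^0_5$-complete, and effective safety is $\Pi^0_3$-complete. Both lower bounds hold for variant skeletons with twelve variables.*

*Proof.* The upper bounds are Theorem 5.2.

Let $A$ be $\Sigma^0_5$-complete. By Lemma 7.2(1) and Propositions 6.2 and 6.4, the skeleton $S_{M_i}$ is safe iff $i\notin A$.

Now let $A$ be $\Sigma^0_3$-complete and use Lemma 7.2(2). If $i\notin A$, then $S_{M_i}$ is safe, and hence effectively safe. If $i\in A$, then $S_{M_i}$ is not effectively safe. ∎

A side condition that ignores the inner guards is a set $\Psi$ of skeletons. It is sound for effective programs iff all its members are effectively safe.

**Corollary 7.4 (No complete rule).** *Let $\Psi$ be a $\Sigma^0_3$ set of effectively safe skeletons. Then infinitely many safe variant skeletons with twelve variables lie outside $\Psi$. In particular, among the decidable sound side conditions on skeletons, none is weakest.*

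*Proof.* Otherwise, add the finitely many exceptions to $\Psi$. In the second reduction above, we then have $i\notin A$ iff $S_{M_i}\in\Psi$. So a $\Pi^0_3$-complete set would be $\Sigma^0_3$. For the last claim, add one missing safe skeleton to a given decidable condition. ∎

**Remark (Certificates).** Corollary 7.4 covers every condition of the form "there is a computable certificate that meets a $\Pi^0_2$ obligation". Such obligations include totality of the certificate, inequalities between computable quantities at all configurations, and a.s. termination of auxiliary effective programs. So the obstruction applies to computable supermartingales of any shape, as well as to linear templates.

**Corollary 7.5 (Non-computable counterexamples).** *Some variant skeleton with twelve variables is effectively safe but not safe. This remains true if effective completions may also query the halting problem.*

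*Proof.* Lemma 2.1 relativizes to any oracle. With an oracle for the halting problem, effective safety is therefore $\Pi^0_4$. It is implied by safety, and by Theorem 7.3 the two properties cannot coincide on these skeletons. ∎

## 8 Related Works

We discuss earlier proof rules, earlier complexity results, and counter systems.

***Supermartingale-based approaches.*** The closest works are [1] and [2]. The fair walks in REFILL and GAMBLE, with summable failure probabilities, are the mechanism of the counterexample in [1]. Other sound rules use non-negative compositional or lexicographic supermartingales [6], or weaker forms of non-negativity [7, 8, 9]. These works give sufficient conditions, together with counterexamples to particular relaxations. Corollary 7.4 applies to all $\Sigma^0_3$ side conditions that ignore the inner guards.

***Comparison with [3, 4, 5].*** The complete rules of Majumdar and Sathiyanarayana [5] concern a fully specified program, so they are consistent with our result. The hardness results of [3, 4], including $\Pi^1_1$-completeness of positive a.s. termination under non-determinism [4], are for languages with unrestricted tests. They do not apply to skeletons, whose only test is monotone. We know of no earlier lower bound for the problem studied here.

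***Counter systems and energy games.*** By Proposition 5.1, a skeleton is unsafe iff, from some initial credit, the energy can be kept non-negative at a checkpoint that is visited infinitely often, with positive probability. Theorem 7.3 shows that this problem for Markov decision processes is $\Sigma^0_5$-complete.

When counters are tested at every step, the unknown initial credit problem for multi-energy games is coNP-complete [12]. Linear expected termination of strongly connected probabilistic vector addition systems is decidable in polynomial time [11]. Undecidability is known for probabilistic vector addition systems with a fixed initial configuration and blocking transitions [10], and for energy games with a pushdown store [13].

Letting an opponent interrupt a counter machine simulation in order to verify a step is a standard device. Simulations that tolerate errors by working at a large scale appear in Velner's work on mean-payoff games [14]. Our construction adds the coupling between the scale and a fair walk, which makes a faked simulation unprofitable. It also adds the use of price, output, stake and length to realize the quantifiers of Proposition 5.1.

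## 9 Conclusion

We determined the complexity of the weakest sound modular side condition with black-box inner guards, for loops with constant increments and guard $\mathbf y\ge\mathbf 0$. It is $\Pi^0_5$-complete for arbitrary completions and $\Pi^0_3$-complete for effective ones, even when the FHV side condition holds. Every decidable black-box repair of the variant rule can therefore be extended, and none is complete.

We have not optimized the number of variables, and the least number that gives undecidability remains open. Our construction also needs coins in the control flow. It is open whether safety is decidable when randomness occurs only in the increments.
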